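# Sampling volatility-constrained portfolios in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-only portfolios of fixed variance are modeled by the intersection $\mathcal K$ of a sphere with a simplex in $\mathbb R^d$. Bachelard, Chalkis, Fisikopoulos and Tsigaridas introduced two random walks for this set. Their convergence theorems concern one connected component and give no rate. We add two Metropolis moves to either walk. The resulting chain converges to the uniform distribution on all of $\mathcal K$, from every starting point and for every simplex, in $\exp(O(\sqrt d\log^3d))\log(1/\varepsilon)$ steps. At variance levels up to the median, $O(d^3\log(1/\varepsilon))$ steps suffice. We also show that the original walks admit no mixing bound in terms of $d$ alone, and that no sampler runs in polynomial time at all levels unless $\mathsf{NP}=\mathsf{RP}$, even when $\mathcal K$ is connected.

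## 1 Introduction

The part of a sphere inside a simplex can have several components, and a component can have arbitrarily narrow necks. We ask whether this set can still be sampled at a rate that depends only on the dimension.

### 1.1 Financial background

Bachelard et al. [1] study the low-volatility anomaly by comparing the returns of random portfolios at several prescribed variances. After an affine change of variables, the portfolios at one level form the set
$$\mathcal K=\mathcal S_{d-1}\cap\Delta,$$
where $\mathcal S_{d-1}$ is the unit sphere and $\Delta\subset\mathbb R^d$ is a simplex. The uniform distribution on $\mathcal K$ is the law of a uniformly random portfolio conditioned on its variance.

### 1.2 Connection to geometry and computational challenges

The samplers of [1] are the Great Cycle Walk (GCW) and the Reflective Great Cycle Walk (ReGCW). GCW resamples its position on the arc of a random great circle through that position. ReGCW follows a billiard trajectory with a uniform initial direction and an exponential length of mean $\tau$, and stays put if there are too many reflections. The theorems of [1, §2.2] state that, on a component of $\mathcal K$, GCW has a prescribed stationary density and ReGCW converges to the uniform distribution from any start. The components are then weighted by volume estimates that have no guarantee.

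Rates are known for convex bodies [7, 16, 17], for the entire boundary of a convex body of bounded curvature [6], and for geodesically convex sets [10]. Vempala and Wibisono [21] sample non-convex bodies from a warm start, at a cost that depends on Poincaré and volume growth constants. Geodesic slice samplers are uniformly ergodic [12, 13]. For a uniform target, those bounds depend on the area of $\mathcal K$ relative to the sphere or to a ball of comparable diameter, and this ratio can be arbitrarily small. To our knowledge, no rate depending only on $d$ was known for $\mathcal K$. Chatterjee [4] described the uniform distribution on $\mathcal K$ for a regular simplex, including its localization on one coordinate at high levels.

### 1.3 Contributions

Let $F$ be the fraction of $\Delta$ outside the unit ball, that is, the fraction of portfolios whose variance exceeds the level. Our main result, Theorem 4, gives a chain $P$ that contains GCW or ReGCW as one of its moves. For the uniform distribution $\pi$ on $\mathcal K$ it satisfies
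$$\sup_{y\in\mathcal K}\|P^t(y,\cdot)-\pi\|_{TV}\le(1-\alpha)^t,\qquad \alpha=\max\Big\{\frac{F}{90d^3},\ e^{-C\sqrt d\log^3d}\Big\},\tag{1}$$
where $C$ is an absolute constant. The chain needs neither a warm start nor the volumes of the components. The rate comes from the new moves, and Theorem 7 shows that the original walks cannot achieve it. Theorem 8 rules out a polynomial bound at all levels unless $\mathsf{NP}=\mathsf{RP}$.

The main tool, Theorem 3, is an explicit mixture of subexponentially many simple densities. Up to a subexponential factor, it dominates the uniform density on a simplex minus a ball at every point.

Several ingredients have earlier sources. Mixtures of tilted product measures are used for Gibbs measures of low complexity or low rank by Eldan [8], Austin [2], and Koehler, Lee and Risteski [15]; we make no such assumption on the quadratic form. Our rule of improving an approximation until it passes a list of tests is in the spirit of Frieze and Kannan [9]. Averaging over moves towards a random vertex is Maurey's empirical method, and a related idea appears in quadratic optimization over the simplex [3, 20]. The passage from domination to uniform ergodicity is standard [18].

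**Structure of the paper.** Section 2 gives the algorithms and their guarantees, Section 3 the lower bounds, and Section 4 the limitations. The proofs are in the appendix.

## 2 Geometric modeling and algorithms

**Notations.** We write $B$ for the closed unit ball, $\sigma$ for surface area and $|\cdot|$ for the Euclidean norm. The set $\Omega_n=\{x\in\mathbb R^n:x\ge0,\ \sum x_i=1\}$ carries the uniform probability measure $U$. Quotients of vectors, inequalities between vectors and the product $\circ$ are entrywise. The letter $C$ denotes absolute constants. We assume $d\ge2$ and $\sigma(\mathcal K)>0$, so $0<F<1$.

### 2.1 Geometric modeling

Let $o$ be the point of $\Delta$ nearest to the origin, which is the minimum-variance portfolio. Put $\gamma=1-|o|^2>0$. For $y\in\Delta$ we have $\langle o,y-o\rangle\ge0$ and
$$\chi(y):=|y|^2-|o|^2=2\langle o,y-o\rangle+|y-o|^2 .$$
So the norm increases strictly along each ray from $o$ into $\Delta$, and such a ray meets $\mathcal K$ at most once. The cone with apex $o$ over an element of $\mathcal K$ at $y$ has volume
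$$\tfrac1d\langle y,y-o\rangle\,\mathrm d\sigma(y),\qquad\text{where}\quad \gamma/2\le\langle y,y-o\rangle\le\gamma.\tag{2}$$

**Lemma 1.** $\sigma(\mathcal K)\ge F\operatorname{vol}(\Delta\cap B)/(15d^2\gamma)$.

When $F$ is not small, we can therefore reach $\mathcal K$ by projecting outwards from $\Delta\cap B$. When $F$ is small, we project inwards from the part of $\partial\Delta$ outside the ball.

### 2.2 Sampling from a simplex outside a ball

Let $v_1,\dots,v_n$, with $n\ge2$, be the vertices of a simplex, for example a facet of $\Delta$. Put
$$Yx=\sum_i x_iv_i,\qquad q(x)=|Yx|^2,\qquad X=\{x\in\Omega_n:x>0,\ q(x)\ge1\},\qquad k=\lceil\sqrt n\rceil .$$
We give each $x\in X$ a short code, which describes a density that is large at $x$. The code is built from linear tests. For $\delta\ge1$ and $f\in\mathbb R^n$ let
$$[f]_\delta=\max\{\delta\|f\|_\infty,\ \sqrt\delta\,|f|\}.$$

**Lemma 2.** *Given vectors $w_1,\dots,w_n$ and $\delta\ge1$, one can compute with polynomially many operations a list of at most $2n$ vectors in $\mathbb R^n$ with the following property. If $\|a\|_1\le8n$ and $|f\cdot a|\le[f]_\delta$ for all $f$ in the list, then*
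$$\Big|\sum_i a_iw_i\Big|^2\le C\delta\log n\sum_i(1+|a_i|)|w_i|^2 .$$

The encoder keeps an approximation $z+m$ of $x$, where $z\ge0$ is sparse and $m>0$. Sort the indices by decreasing $m_i$. Split them into consecutive blocks $S_0,S_1,\dots$ of sizes $N_0=k$ and $N_j=2^{j-1}k$ for $j\ge1$; the last block may be shorter. Let $b^0=z$. For $j\ge1$ let $b^j$ equal $m$ on $S_0\cup\dots\cup S_{j-1}$ and zero elsewhere. For $i\in S_j$ put
$$\zeta_i=m_i\big(e_i-b^j/\|b^j\|_1\big),\qquad w_i=Y\zeta_i .$$
The *$\delta$-tests* are the vectors $\mathbf 1_{S_j}$ and $m\circ\mathbf 1_{S_j}$, together with the list of Lemma 2 for these $w_i$. The *candidates* are the following $O(n\log n)$ positive vectors:

- $1/m$ itself;
- $1/m$ with one entry multiplied by $e^k$;
- $\big(\mathbf 1\pm\delta f/(2[f]_\delta)\big)/m$, for each power of two $\delta\in[1,k]$ and each nonzero $\delta$-test $f$.

They depend only on $z$ and $m$. For a polytope $Q$, let $\Pi_Q(\lambda)$ be the minimizer of $\lambda\cdot m-\sum\log m_i$ over $m\in Q$. Let $T=\lceil C_0k\log^2n\rceil$, where $C_0$ is a sufficiently large absolute constant. All ties are broken by index.

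> **Algorithm 1: Encode$(x)$**, for $x\in X$.
>
> 1. Let $J$ index the $k$ largest entries of $x$. Put $z_i=(\lceil n^2x_i\rceil-1)/n^2$ on $J$ and $z_i=0$ elsewhere. Put $r=x-z$, $\rho=1-\|z\|_1$ and $\mu=n^{-2}+\min_{i\in J}z_i$.
> 2. Let $v_\ell$ be the vertex nearest to $Yx$. Let $Q$ be the set of $m\in[0,\mu]^n$ with $\sum m_i=\rho$ such that $p=z+m$ satisfies
> $$2\langle v_\ell,Yp\rangle-|v_\ell|^2+\sum_i p_i|v_i|^2\ge2.\tag{3}$$
> Set $m=\Pi_Q(0)$.
> 3. Repeat the following round $T$ times, each time with $p=z+m$ and $g=1-q(p)$.
>    - Choose the candidate $\lambda$ that maximizes $\Phi(\lambda)=\sum_i\big(\log(\lambda_i/n)-\lambda_ir_i+1\big)$.
>    - If $|Y(x-p)|^2\le g/2$, make a *cut*: keep only those $m'\in Q$ with $2\langle Yp,Y(z+m')\rangle-q(p)\ge1-g/2$.
>    - Set $m=\Pi_Q(\lambda)$.
> 4. Return $z,\mu,\ell$ and, for each round, the index of the candidate and whether a cut was made.

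The codes lie in an explicit product set $\mathcal C$ with $\log|\mathcal C|=O((k+T)\log n)=O(\sqrt n\log^3n)$. The final $m$ can be recomputed from the code without knowing $x$.

> **Algorithm 2: Outside$(v_1,\dots,v_n)$.**
>
> 1. Draw $c\in\mathcal C$ uniformly and recompute $z,\rho,m$ from it. Fail if an operation is undefined.
> 2. Draw $\omega\sim U$ and put $x=z+\rho\,(m\circ\omega)/(m\cdot\omega)$.
> 3. Return $x$ if $x\in X$ and $\mathrm{Encode}(x)=c$. Otherwise fail.

The vector $(m\circ\omega)/(m\cdot\omega)$ has the law of independent exponential variables with rates $\lambda=1/m$, divided by their sum. Its density with respect to $U$ is
$$x\longmapsto(\lambda\cdot x)^{-n}\prod_i\lambda_i.\tag{4}$$
So the output of Algorithm 2 has the sub-probability density
$$\varphi(x)=\frac{\rho}{|\mathcal C|}\Big(\sum_i\frac{r_i}{m_i}\Big)^{-n}\prod_i\frac1{m_i},\qquad x\in X,\tag{5}$$
where $r,\rho,m$ come from running Encode$(x)$. In particular, $\varphi$ can be evaluated.

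**Theorem 3.** *For every $x\in X$ we have $\varphi(x)\ge e^{-C\sqrt n\log^3n}/U(X)$.*

### 2.3 Great Cycle Walk with Jumps (JGCW)

We use two proposals that do not depend on the current point.

The *inner proposal* draws a uniform point of $\Delta\cap B$ and follows the ray from $o$ through it. It returns the point where the ray meets $\mathcal K$, and fails if there is none.

The *outer proposal* picks one of the $d+1$ facets uniformly, and fails if that facet contains $o$. Otherwise it runs Algorithm 2 on the facet. If this gives $x$, it returns the point $y=o+t_y(Yx-o)$ of $\mathcal K$, where $0<t_y\le1$.

The cone with apex $o$ over facet $i$ has volume $o_i\operatorname{vol}\Delta$, where $o_i$ is the barycentric coordinate of $o$ at the opposite vertex. Let $\varphi_i$ be the density (5) for that facet. By (2), the proposals have the following sub-probability densities with respect to $\sigma$:
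$$h_{\rm in}(y)=\frac{\langle y,y-o\rangle}{d\operatorname{vol}(\Delta\cap B)},\qquad h_{\rm out}(y)=\frac{\varphi_i(x)\,\langle y,y-o\rangle}{d(d+1)\,t_y^d\,o_i\operatorname{vol}\Delta}.\tag{6}$$
The second formula applies when the ray through $y$ leaves $\Delta$ at a relative interior point $Yx$ of facet $i$. This excludes only a null set of $y$.

Let $\pi$ be a probability density on $\mathcal K$, and let $P_0$ be any kernel that preserves it. By [1], we may take GCW, or ReGCW if $\pi$ is uniform.

> **Algorithm 3: JGCW$(\Delta,y,\pi)$.**
>
> 1. With probability $1/3$, return the result of one step of $P_0$ from $y$.
> 2. Otherwise draw $y'$ from the inner or the outer proposal, chosen with equal probability. Let $h$ be the density of that proposal. If it fails, return $y$.
> 3. Return $y'$ with probability $\min\{1,\ \pi(y')h(y)/(\pi(y)h(y'))\}$, and $y$ otherwise. This probability is $1$ if $\pi(y)=0$ or $h(y)$ is undefined.

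**Theorem 4.** *Let $\Delta\subset\mathbb R^d$ be any simplex with $\sigma(\mathcal K)>0$, and suppose $\pi\le M/\sigma(\mathcal K)$. Then $\pi$ is the unique stationary distribution of the kernel $P$ of JGCW. With $\alpha$ as in (1),*
$$\|P^t(y,\cdot)-\pi\|_{TV}\le(1-\alpha/M)^t\qquad\text{for all }y\in\mathcal K\text{ and }t\ge0 .$$
*In particular, for the uniform distribution, $e^{O(\sqrt d\log^3d)}\log(1/\varepsilon)$ steps give error at most $\varepsilon\le 1/2$. If $F\ge1/2$, then $O(d^3\log(1/\varepsilon))$ steps suffice.*

**Remark 5.** As in [1], we work with exact real numbers. The point $o$ is computed once. A jump uses polynomially many elementary operations, $O(\sqrt d\log^2d)$ convex programs $\Pi_Q$, and at most one uniform point of the convex body $\Delta\cap B$. The volume of that body cancels in the acceptance ratio. The uniform point can be drawn to total variation error $\eta$ at a cost polynomial in $d$, $\log(1/\eta)$ and the logarithm of the body's aspect ratio [7, 17]. Doing so adds at most $t\eta$ to the bound in Theorem 4.

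### 2.4 Volume approximation

**Corollary 6.** *The area $\sigma(\mathcal K)$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $\varepsilon^{-2}e^{O(\sqrt d\log^3d)}$ proposals and at most one volume approximation of the convex body $\Delta\cap B$.*

## 3 Lower bounds

The original walks can be slow even for uncorrelated assets of equal variance.

**Theorem 7.** *Let $d\ge3$ and $0<\eta\le1/100$. Let $\Delta$ be the regular simplex centered at the origin for which $\mathcal K=\{\sum x_i^2=\frac12-\eta\}$ in barycentric coordinates. Then $\mathcal K$ is connected. From a worst-case start, GCW and ReGCW need at least $(C\eta)^{-(d-2)}/(1+\tau)$ steps to come within total variation distance $1/4$ of the uniform distribution. Here $\tau=0$ for GCW.*

This bound is exponential in $d$ for a small fixed $\eta$, and unbounded as $\eta\to0$ for fixed $d$.

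In the next statement, an instance is a rational quadratic equation for $\mathcal K$ in barycentric coordinates. A *sampler* outputs the first $d$ binary digits of each coordinate of a random point whose law is within total variation distance $1/2$ of uniform on $\mathcal K$.

**Theorem 8.** *If some sampler runs in polynomial time on all instances with $\mathcal K$ connected, then $\mathsf{NP}=\mathsf{RP}$. If some sampler runs on these instances in time $\exp(O(d^{1/40}))$ times a polynomial in the input size, then the randomized Exponential Time Hypothesis fails.*

## 4 Discussion

The upper bound in Theorem 4 and the conditional lower bound in Theorem 8 both have the form $\exp(d^{\Theta(1)})$, but their exponents do not match. We have not optimized the constants or analyzed rounding errors, and we do not claim that the outer proposal is practical. The inner proposal needs only a convex body sampler, and it alone gives a polynomial bound whenever $F\ge d^{-O(1)}$.

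## Appendix A. Proofs

### A.1 Lemma 1

Let $G(t)=\operatorname{vol}\{y\in\Delta:\chi(y)\le t\}$. By the Brunn–Minkowski inequality, $\log G$ is concave. Since $\partial\Delta$ meets each sphere in a set of zero area, $G$ is differentiable at $\gamma$, with $G'(\gamma)=\sigma(\mathcal K)/2$. Put $t=6d^2\gamma$. We claim that $G(t)\ge(1+F/4)G(\gamma)$.

If $\chi\le t$ on $\Delta$, then $G(t)=G(\gamma)/(1-F)$ and the claim holds. Otherwise choose $b\in\Delta$ with $\chi(b)=t$. For $y\in\Delta\cap B$ put $y'=(1-1/d)y+b/d$. Convexity gives $\chi(y')\le t$. The inequality $|u+v|^2\ge|u|^2/2-|v|^2$ gives
$$\chi(y')\ge\frac2d\langle o,b-o\rangle+\frac{|b-o|^2}{2d^2}-|y-o|^2\ge\frac{\chi(b)}{2d^2}-\gamma=2\gamma .$$
So the points $y'$ lie outside $B$. They fill a volume $(1-1/d)^dG(\gamma)\ge G(\gamma)/4$, which proves the claim. By concavity,
$$\frac{\sigma(\mathcal K)}{2G(\gamma)}\ge\frac{\log(1+F/4)}{t-\gamma}\ge\frac F{30d^2\gamma}.\qquad\square$$

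### A.2 Lemma 2

First consider a set $S$ of indices with $\omega/2<|w_i|\le\omega$, and let $G$ be the Gram matrix of these vectors. While some column satisfies $|Ge_i|^2>\delta\omega^4$, add $f=Ge_i/\sqrt{G_{ii}}$ to the list and replace $G$ by $G-ff^{\mathsf T}$. This Cholesky step keeps $G$ positive semidefinite and lowers its rank, so it occurs at most $|S|$ times. Then add the columns of the final matrix $G'$ to the list. All vectors are extended by zero outside $S$.

Each Cholesky vector has $\|f\|_\infty\le\omega$ and $|f|^2>\delta\omega^2$. Hence $[f]_\delta^2=\delta|f|^2$. Taking traces gives $\sum_f|f|^2\le\omega^2|S|$. Each column of $G'$ satisfies $[G'e_i]_\delta\le\delta\omega^2$. Therefore
$$\Big|\sum_{i\in S}a_iw_i\Big|^2=\sum_f(f\cdot a)^2+\sum_{i\in S}a_i\,(G'e_i\cdot a)\le\delta\omega^2\sum_{i\in S}(1+|a_i|)\le4\delta\sum_{i\in S}(1+|a_i|)|w_i|^2 .$$

Let $\omega_*=\max|w_i|$. The indices with $|w_i|>\omega_*/n$ split into $O(\log n)$ such sets. The remaining indices contribute a vector of norm at most $\|a\|_1\omega_*/n\le8\omega_*$. The Cauchy–Schwarz inequality over these $O(\log n)$ parts finishes the proof. $\square$

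### A.3 Theorem 3

For positive vectors $p$ let $\Psi(p)=-\sum_i\log(np_i)$, and put $I=\min_X\Psi$. We show that $U(X)$ is not much smaller than $e^{-I}$, and that $\varphi$ is not much smaller than $e^{I}$.

**Lemma 9.** *If $X\ne\emptyset$, then $U(X)\ge e^{-I}/(e^3n)$.*

*Proof.* We use Grünbaum's theorem [11]: a half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

Let $m$ minimize $\Psi$ on $X$. By convexity, $q\ge1$ on $H=\{x\in\Omega_n:\langle Ym,Yx\rangle\ge q(m)\}$. If $m$ is the centroid, then $I=0$ and $U(H)\ge1/e$.

Otherwise, optimality of $m$ gives $H\subset\{x\in\Omega_n:\sum x_i/m_i\le n\}$. The latter set is cut out by a hyperplane through the interior point $m$. Hence so is $H$, and the two sets coincide. Let $\omega\sim U$ and $Z=n\,m\cdot\omega$. The change of variables (4) gives
$$U(H)=e^{-I}\,\mathbb E\big[Z^{-n}\mathbf 1_{Z\ge1}\big].$$
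The variable $Z$ is a nonconstant linear function of $\omega$ with mean $1$. Its tail $W(t)=\Pr[Z\ge t]$ is log-concave, with $W(0)=1$ and $1/e\le W(1)\le1-1/e$. So $W(1+1/n)\le W(1)^{1+1/n}$, and
$$\Pr[1\le Z<1+1/n]\ge e^{-1}\big(1-(1-1/e)^{1/n}\big)\ge1/(e^2n).$$
On this event $Z^{-n}\ge1/e$. $\square$

Now fix $x\in X$ and consider the run of Algorithm 1. For $p\in\Omega_n$ let
$$V(p)=\sum_ip_i|v_i-Yp|^2=\sum_ip_i|v_i|^2-q(p)=\min_y\sum_ip_i|v_i-y|^2 .$$
Expanding the square gives
$$\sum_ip_i\,q\big((1-t)p+te_i\big)=q(p)+t^2V(p).\tag{7}$$
At each stage put $p=z+m$ and $a=r/m-\mathbf 1$. Then $x-p=m\circ a$ and $\Phi(1/m)=\Psi(m)-\sum a_i$. Define the *deficit* to be $s=I-\Phi(1/m)$.

**Initialization.** Step 1 gives $0<r\le\mu$ and $\rho\ge n^{-2}$. It also gives $\|z\|_1\ge k(\mu-n^{-2})$ and $\|z\|_1\ge k/n-k/n^2\ge k/n^2$. Adding these two bounds,
$$\|z\|_1\ge k\mu/2.\tag{8}$$
The left side of (3) equals $2q(p)+V(p)-|v_\ell-Yp|^2$. Since $|v_\ell-Yx|^2\le V(x)$, the point $x$ satisfies (3), so $r\in Q$. Every cut keeps $r$, because $2\langle Yp,Yx\rangle-q(p)=q(x)-|Y(x-p)|^2$. Thus $Q$ always contains a positive vector, and $\Pi_Q$ is well defined. At every stage, (3) gives
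$$g=1-q(p)\le V(p)/2.\tag{9}$$
By (9) and (7) with $t=1/\sqrt2$, some point $(1-t)p+te_i$ lies in $X$. Hence $I\le\Psi(p)-n\log(1-t)\le\Psi(m)+2n$. For $m=\Pi_Q(0)$, optimality gives $\sum a_i\le0$. So the initial deficit is at most $2n$.

**Projections do not lower $\Phi$.** If $m'=\Pi_Q(\lambda)$, optimality gives $(\lambda-1/m')\cdot(r-m')\ge0$. By concavity of $\Phi$,
$$\Phi(\lambda)\le\Phi(1/m')+(m'-r)\cdot(\lambda-1/m')\le\Phi(1/m').$$
Since $1/m$ is a candidate, the deficit never increases.

**Two kinds of rounds.** Let $A$ be a large absolute constant; the constants $C$ in Lemma 10 and its proof do not depend on it. Call a round *active* if $s>Ak\log n$ at its start. In such a round, let $\delta$ be the largest power of two not exceeding $s/(Ak\log n)$. Then
$$1\le\delta\le3k/A,\qquad\sqrt{\delta n}\le2s/A,\qquad\max\{k,8\}\le s\le2n\le2k^2.\tag{10}$$
Call an active round *quiet* if $r\ge e^{-k}m$ and $|f\cdot a|\le[f]_\delta$ for every $\delta$-test $f$.

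Suppose an active round is not quiet. If $r_i<e^{-k}m_i$, then multiplying entry $i$ of $1/m$ by $e^k$ raises $\Phi$ by at least $k-1\ge\delta/4$. If a test $f$ fails, choose the sign of $\hat f=\pm\delta f/[f]_\delta$ so that $\hat f\cdot a>\delta$. We have $\|\hat f\|_\infty\le1$ and $|\hat f|^2\le\delta$. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$,
$$\Phi\big((\mathbf 1-\hat f/2)/m\big)-\Phi(1/m)\ge\hat f\cdot a/2-|\hat f|^2/4\ge\delta/4 .$$
In both cases the new deficit is at most $s\,(1-1/(8Ak\log n))$. So there are $O(Ak\log^2n)$ active rounds that are not quiet.

**Lemma 10.** *In a quiet round, $g>0$, a cut is made, and $V(x)/(8n^3)\le g\le e^kV(x)$.*

*Proof.* The block sizes satisfy
$$\sum N_j\le2n,\qquad\sum\sqrt{N_j}\le5\sqrt n,\qquad\sum N_j^{-1/2}\le5/\sqrt k,\qquad\sum N_j^{-1}\le3/k .$$
Let $\mu_j=\max_{i\in S_j}m_i$. The vector $b^j$ has at most $N_j$ nonzero entries, and $b^j\le p$. Moreover $\|b^j\|_1\ge N_j\mu_j/2$. This follows from (8) for $j=0$ and from the sorting for $j\ge1$.

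Put $\theta_j=\sum_{i\in S_j}m_ia_i$ and $\beta_i=1+|a_i|$, so that $\beta_i\le2+r_i/m_i=3+a_i$. Since $\delta\le N_j$, the block tests give
$$\Big|\sum_{i\in S_j}a_i\Big|\le\sqrt{\delta N_j},\qquad|\theta_j|\le\mu_j\sqrt{\delta N_j},\qquad\sum_{i\in S_j}\beta_i\le4N_j.\tag{11}$$
In particular $\|a\|_1\le\sum\beta_i\le8n$. By (10),
$$\Psi(p)\le\Psi(m)=I-s+\sum_i a_i\le I-s+5\sqrt{\delta n}\le I-s/2 .$$

Call $\xi\in\mathbb R^n$ *cheap* if $\sum\xi_i=0$ and $\xi_i\ge-\epsilon_ip_i$ for some $\epsilon_i\in[0,1/2]$ with $\sum\epsilon_i\le s/8$. For cheap $\xi$ we have $\Psi(p+\xi)\le\Psi(p)+s/4<I$, and hence $q(p+\xi)<1$. Taking $\xi=0$ gives $g>0$.

Define
$$u_i=2\max_l\langle Yp,v_l\rangle-2\langle Yp,v_i\rangle\ge0,\qquad R=|Y(x-p)| .$$
Whenever $\sum\xi_i=0$, we have $q(p+\xi)=q(p)-u\cdot\xi+|Y\xi|^2$. Applying this to cheap vectors, and to $x-p$, gives
$$|Y\xi|^2\le g+u\cdot\xi\quad\text{for cheap }\xi,\qquad\qquad u\cdot x\le u\cdot p+R^2.\tag{12}$$
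We use three families of cheap vectors.

*(i) Moves towards a vertex.* With $t=s/(8n)\in[1/n,1/4]$, each vector $t(e_i-p)$ is cheap. Apply (12) to an index with $u_i=0$, and also apply (7). We obtain
$$u\cdot p\le8ng/s,\qquad V(p)\le n^2g.\tag{13}$$

*(ii) Transfers to one coordinate.* Let $t_j=\min\{s,N_j\}/16\ge k/16$. For $i\in S_j$ we have $t_j\zeta_i\ge-(2t_j/N_j)b^j$, so $t_j\zeta_i$ is cheap. Since $u\cdot\zeta_i\le m_iu_i$, (12) gives
$$|w_i|^2\le g/t_j^2+m_iu_i/t_j .$$
Also $\sum\beta_im_iu_i\le2u\cdot p+u\cdot x\le3u\cdot p+R^2$. Using (10), (11) and (13),
$$\sum_i\beta_i|w_i|^2\le Cg\Big(\frac n{s^2}+\frac1k\Big)+\frac Ck\Big(\frac{ng}s+R^2\Big)\le\frac{Ck}s\,(g+R^2).$$
Lemma 2 and the choice of $\delta$ now give
$$\Big|\sum_i a_iw_i\Big|^2\le\frac CA\,(g+R^2).\tag{14}$$

*(iii) Transfers between blocks.* Let $\xi^0=\sum_j\theta_jb^j/\|b^j\|_1$. Its entries sum to $\sum_i(r_i-m_i)=0$. By (11),
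$$\pm10\,\xi^0\ge-20\sum_j\sqrt{\delta/N_j}\;b^j .$$
So we may take $\epsilon_i\le100\sqrt{\delta/k}$ with $\sum\epsilon_i\le100\sqrt{\delta n}$. By (10), both vectors $\pm10\,\xi^0$ are cheap when $A$ is large. Averaging (12) over the two signs gives $|Y\xi^0|^2\le g/100$.

Now $x-p=\sum a_i\zeta_i+\xi^0$. With (14), this gives
$$R^2\le\frac{2C}A(g+R^2)+\frac g{50}.$$
For large $A$ it follows that $R^2\le g/2$, so a cut is made.

Finally, $e^{-k}p\le x\le8np$, by quietness and (11). The expression for $V$ as a minimum then gives $V(p)\le e^kV(x)$ and $V(x)\le8nV(p)$. The bounds on $g$ follow from (9) and (13). $\square$

After a cut at $p$, every later approximation $p'$ satisfies
$$q(p')\ge2\langle Yp,Yp'\rangle-q(p)\ge1-g/2 .$$
So $g$ falls by a factor of at least two from one quiet round to the next. By Lemma 10, there are at most $1+\log_2(8n^3e^k)=O(k)$ quiet rounds.

For large $C_0$, fewer than $T$ rounds are therefore active, and the final $m$ satisfies $\Phi(1/m)\ge I-Ak\log n$. Applying $\log t\le t-1$ to $t=\frac1n\sum r_i/m_i$ in (5) gives
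$$\log\varphi(x)\ge\Phi(1/m)+\log\rho-\log|\mathcal C|\ge I-O(\sqrt n\log^3n).$$
Lemma 9 completes the proof. $\square$

### A.4 Theorem 4 and Corollary 6

By (2), (6) and Lemma 1,
$$h_{\rm in}\ge\frac F{30d^3\,\sigma(\mathcal K)}.\tag{15}$$

Let $E$ be the union of the segments from $o$ to the points $b\in\partial\Delta$ with $|b|\ge1$. Let $X_i$ be the set $X$ for facet $i$. Splitting $E$ by facets gives $\operatorname{vol}E=\sum_io_iU(X_i)\operatorname{vol}\Delta$. On the other hand, $E$ is the union of $\Delta\setminus B$ and the cone with apex $o$ over $\mathcal K$. By (2) and Lemma 1,
$$\operatorname{vol}E\le\frac{F\operatorname{vol}(\Delta\cap B)}{1-F}+\frac{\gamma\,\sigma(\mathcal K)}d\le\frac{16d^2\gamma\,\sigma(\mathcal K)}{1-F}.$$
Use Theorem 3 with $n=d$, together with $t_y\le1$, in (6). Wherever $h_{\rm out}$ is defined,
$$h_{\rm out}\ge\frac{\gamma\,e^{-C\sqrt d\log^3d}}{2d(d+1)\operatorname{vol}E}\ge\frac{(1-F)\,e^{-C\sqrt d\log^3d}}{48d^4\,\sigma(\mathcal K)}.\tag{16}$$

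Both Metropolis kernels are reversible with respect to $\pi$, so $\pi$ is stationary for $P$. If a proposal satisfies $h\ge\epsilon\pi$, then the density of an accepted move from $y$ to $y'$ is
$$\min\{h(y'),\ \pi(y')h(y)/\pi(y)\}\ge\epsilon\,\pi(y').$$
The same lower bound holds at the exceptional points $y$, where every proposal is accepted.

Each proposal is used with probability $1/3$. Inequality (15) supplies the first term of $\alpha$, and also the second when $F\ge1/2$. Inequality (16) supplies the second when $F\le1/2$, after enlarging $C$. Hence $P(y,\cdot)\ge(\alpha/M)\pi$ for every $y$. So $P$ contracts total variation distance by the factor $1-\alpha/M$, which proves Theorem 4.

For Corollary 6, estimate $F$ within $1/8$ from $O(1)$ uniform points of $\Delta$. Use the inner proposal if the estimate is at least $1/2$, and the outer proposal otherwise. Score a proposal $y$ as $1/h(y)$ and a failure as $0$. The score has mean $\sigma(\mathcal K)$, and by (15) or (16) it is at most $e^{O(\sqrt d\log^3d)}\sigma(\mathcal K)$. Chebyshev's inequality gives the stated number of proposals. The factor $\operatorname{vol}(\Delta\cap B)$ in $h_{\rm in}$ is approximated once, using [7]. $\square$

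### A.5 Theorem 7

We need a case of the description of components in [1]. Suppose the origin is interior to $\Delta$, and the edges that miss $B$ connect all the vertices. Then $\mathcal K$ is connected. Indeed, radial projection identifies $\mathcal K$ with $\{b\in\partial\Delta:|b|\ge1\}$. A facet containing such a point $b$ has a vertex $v$ with $\langle b,v\rangle\ge|b|^2$, and the segment $[b,v]$ stays in this set.

In the present case $\sum x_i^2\ge1/2$ on every edge, so $\mathcal K$ is connected.

The sphere has radius between $1/3$ and $1$ in barycentric coordinates. So the circumradius of $\Delta$ lies in $[1,3]$, its inradius is at least $1/d$, and $\sigma(\partial\Delta)\le d^2\operatorname{vol}\Delta$. The set $\{x_1\ge3/4\}$ lies outside $B$ and has volume $4^{-d}\operatorname{vol}\Delta$. Shrinking it by a factor $3$ about the origin places it in the cone over $\mathcal K$. Hence $\sigma(\mathcal K)\ge d\,12^{-d}\operatorname{vol}\Delta$.

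Let $Z\subset\mathcal K$ be the set where the largest coordinate is attained twice. Since $\max x_i\ge\sum x_i^2$, every point of $Z$ has two coordinates at least $\frac12-\eta$. Let $Z'\subset\mathcal K$ be the set where two coordinates are at least $\frac12-2\eta$. It is covered by at most $d^2$ translates of $4\eta\Delta$. The part of a sphere inside a convex body has area at most the surface area of that body. Therefore
$$\pi(Z')\le d^3\,12^d(4\eta)^{d-1}.$$

The billiard flow is defined almost everywhere and preserves the uniform measure on positions and directions [5, Ch. 6]. A trajectory that hits $Z$ stays in $Z'$ for a further time $\eta$. So a stationary trajectory hits $Z$ by time $L$ with probability at most $(L+\eta)\pi(Z')/\eta$.

A ReGCW step stays put or follows such a trajectory for an independent time of mean $\tau$. A GCW step follows one of two such trajectories for time at most $2\pi$. So a stationary step changes the index of the largest coordinate with probability at most $\epsilon=(1+\tau)(C\eta)^{d-2}$.

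For each $t$, there is thus a starting point from which this index is unchanged after $t$ steps with probability at least $1-t\epsilon$. Each index has stationary probability $1/(d+1)\le1/4$. So the total variation distance exceeds $1/4$ when $t<1/(2\epsilon)$. $\square$

### A.6 Theorem 8

We use Nesterov's cubic form of the clique problem [20]. Take a graph with $\kappa$ vertices and edges in total and clique number $\omega\ge2$. We may assume that $\kappa$ is large. Index the coordinates of $\mathbb R^\kappa$ by the vertices and edges, and let
$$\Gamma(\theta)=\sum_{\text{edges }ij}\theta_i\theta_j\theta_{ij}.$$
The Motzkin–Straus theorem [19] says that $\sum_{\text{edges}}x_ix_j$ has maximum $\frac12(1-1/\omega)$ on the standard simplex. With the Cauchy–Schwarz inequality in the edge coordinates, it gives
$$\Gamma_*:=\max_{|\theta|=1}\Gamma(\theta)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$
The values for consecutive $\omega$ differ by more than $1/(8\kappa^2)$.

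**The instance.** For each edge, list the four vectors $\epsilon e_i+\epsilon'e_j+\epsilon\epsilon'e_{ij}$ with $\epsilon,\epsilon'=\pm1$. Add pairs $\pm e_l$ until the outer products of the listed vectors sum to $4\kappa\,\mathrm{Id}$. Repeat the whole list $M=\kappa^{16}$ times to obtain $a_1,\dots,a_n$. Then $\frac43\kappa^2M\le n\le4\kappa^2M$, and
$$\sum a_i=0,\quad\sum a_ia_i^{\mathsf T}=4\kappa M\,\mathrm{Id},\quad\sum\langle\theta,a_i\rangle^3=24M\,\Gamma(\theta),\quad\sum\langle\theta,a_i\rangle^4\le12\kappa M|\theta|^4 .$$
Let $r=\kappa^{-4}$, let $\bar x$ be the centroid of $\Omega_n$, and put
$$\Theta(x)=\frac n{4\kappa M}\sum_i x_ia_i,\qquad q(x)=\frac{|\Theta(x)|^2}{r^2}+\frac{|x-\bar x|^2}{n^2}.$$
The equation $q=1$ describes $\mathcal K$ for a simplex of dimension $d=n-1$ whose centroid is the origin.

If $a_i$ and $a_j$ are not opposite, the segment between them has distance at least $1/(2\sqrt3)$ from $0$. The corresponding edge of $\Delta$ then misses $B$. These edges connect all the vertices, so $\mathcal K$ is connected by the criterion in A.5.

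**Volume estimates.** For $|\theta|=r$, Taylor expansion gives
$$-\sum_i\log\big(1\pm\langle\theta,a_i\rangle\big)=M\big(2\kappa r^2\mp8\Gamma(\theta)\big)+O(\kappa).\tag{17}$$
The point $p_i=(1+\langle\theta,a_i\rangle)/n$ has $\Theta(p)=\theta$, so $q(p)\ge1$. Hence, in the notation of A.3,
$$I\le M(2\kappa r^2-8r^3\Gamma_*)+O(\kappa).$$
Also $\mathbb E_U\,q\le1/(4Mr^2)+n^{-2}\le1/2$, so $F\le1/2$. By Lemmas 1 and 9, the cone over $\mathcal K$ has $U$-measure at least $e^{-I}/(Cn^4)$.

Call a unit vector $u$ *bad* if $\Gamma(u)\le\Gamma_*-1/(16\kappa^2)$. Let $\theta=ru$ and $\lambda_i=1-\langle\theta,a_i\rangle$. The probability density (4) is then at least $\exp(4\kappa M\langle\theta,\Theta(x)\rangle)\prod\lambda_i$. For bad $u$, (17) gives
$$U\{\langle\theta,\Theta(x)\rangle\ge r^2-r^4\}\le e^{-M(2\kappa r^2-8r^3\Gamma(u))+O(\kappa)}\le e^{-I-\kappa^2/2+O(\kappa)}.\tag{18}$$

Consider the cone over the points of $\mathcal K$ at which $\Theta(x)/|\Theta(x)|$ is bad. At least half of its volume has $q\ge(1-1/n)^2$, and there $|\Theta(x)|\ge r(1-2/n)\ge r(1-r^2/2)$. Choose an $r$-net of the bad vectors that consists of at most $(3/r)^\kappa$ bad vectors. Each bad vector has inner product at least $1-r^2/2$ with some net vector. So the events in (18), for the net vectors, cover this part of the cone. A uniform point of $\mathcal K$ therefore has a bad direction with probability at most
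$$Cn^4(3/r)^\kappa e^{-\kappa^2/2+O(\kappa)}=o(1).$$

**The decision procedure.** To decide whether $\omega\ge\omega_0$, run the sampler once and accept if
$$\Gamma\big(\Theta(x)/|\Theta(x)|\big)\ge\sqrt{\tfrac2{27}(1-1/\omega_0)}-\tfrac3{32\kappa^2}.$$
Truncating a point of $\mathcal K$ to $d$ digits changes the left side by $o(\kappa^{-2})$. If $\omega<\omega_0$, the procedure never accepts. If $\omega\ge\omega_0$, it accepts with probability at least $1/2-o(1)$. This proves the first assertion.

For the second, the sparsification lemma [14] reduces 3-SAT on $N$ variables to $2^{\epsilon N}$ instances with $O_\epsilon(N)$ clauses, for any $\epsilon>0$. Each becomes a clique instance with $\kappa=O(N^2)$, so $d=O(N^{36})$. The assumed sampler would decide each of them in time $2^{o(N)}$. $\square$
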